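# Arbitrarily slow convergence in phase function deconvolution under the least variance assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall showed that a distribution can be estimated consistently from data contaminated by unknown errors with a positive characteristic function, provided that it uniquely has least variance among the distributions with its phase function. We show that this assumption yields no rate of convergence. Given any sequence tending to zero, we construct a one-parameter family of models that satisfy it and in which every estimator of the signal distribution is, for almost every parameter value, infinitely often slower than that sequence. The signals have compactly supported densities with any prescribed number of uniformly bounded derivatives, and the errors can be arbitrarily close to Laplace. We also determine which expected values can be estimated at some rate, in classes where the data have exponential tails and are ordinary smooth of order $\alpha>2$, with sufficiently large defining constants. For continuous $w$ of polynomial growth, $E\,w(X)$ admits a rate if and only if $w$ is a polynomial of degree at most three. For degrees two and three, and for the error variance, the minimax rate is $n^{-2/(2\alpha+5)+o(1)}$.

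**Some Key Words:** errors-in-variables, lower bounds, measurement errors, minimax rates, phase function.

**Short title:** Slow convergence in phase function deconvolution.

## 1 Introduction

Suppose that we wish to estimate the distribution $F_X$ of a signal $X$ from $n$ independent copies of $W=X+U$, where the error $U$ is independent of $X$. If the distribution $F_U$ is known and its characteristic function decays polynomially, then a smooth signal density can be estimated at a polynomial rate (Carroll and Hall, 1988; Stefanski and Carroll, 1990; Fan, 1991).

Delaigle and Hall (2016) found a way to proceed when $F_U$ is unknown and there are no replicates. If the characteristic function of $U$ is positive, then $X$ and $W$ have the same phase function. They assumed that $F_X$ is the unique distribution of least variance with that phase function. They proved a root-$n$ rate when $X$ takes finitely many values, but in general they proved only consistency (their Theorems 7 and 8). Since their method often matched the known-error estimator in simulations, one might expect that a more refined analysis would supply a rate.

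We show that this is impossible without further assumptions, for their estimator or any other. The difficulty is not due to heavy tails, rough signals or very smooth errors. It arises for compactly supported densities in a fixed smoothness class, with errors whose density is within one per cent of the Laplace density. It persists when the model is known up to a single real parameter.

The variance behaves differently. When $W$ has exponential tails and is ordinary smooth of order $\alpha>2$, in the sense of (2.3) below, a truncated form of the least variance criterion estimates $\mathrm{var}(X)$ at rate $n^{-2/(2\alpha+5)+o(1)}$, and this exponent is optimal. Thus the minimum can be estimated at a polynomial rate although the minimiser cannot be estimated at any rate. Combining the two results, we classify the expected values $E\,w(X)$, for continuous $w$ of polynomial growth, according to the rate at which they can be estimated.

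The phase function method has been extended to heteroscedastic errors by Nghiem and Potgieter (2018), and to linear regression by Nghiem et al. (2020); see Delaigle and Van Keilegom (2021) for a review. Law et al. (2017) exhibited two indecomposable distributions with the same phase function. Rates without additional data are known for errors of given shape and unknown scale (Butucea and Matias, 2005; Meister, 2006), and for certain multivariate signals (Gassiat et al., 2022). We know of no earlier lower bound under the least variance assumption, and no rate under it beyond the case of finitely many atoms.

Our proofs borrow four ideas. We certify minimality by a Lagrange multiplier, as in linear programming. We use one-sided convolution inverses, as in the theory of minimum phase signals (see Hayes et al., 1980). The randomisation that produces slow rates follows Devroye (1983), in whose examples, unlike ours, the densities are not confined to a fixed smoothness class with bounded support. Our lower bound for the variance uses the moment matching method of Lepski et al. (1999).

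Section 2 sets out the assumptions. Section 3 describes the examples and the variance estimator, section 4 states the bounds, and section 5 discusses their scope. All proofs are in the appendix.

## 2 Model and main assumptions

### 2.1 Assumptions on the error and the signal

We observe independent copies $W_1,\ldots,W_n$ of $W=X+U$. Write $\phi_X$, $\phi_U$ and $\phi_W$ for the characteristic functions. As in Delaigle and Hall (2016), we assume that

> $\phi_U$ is real and strictly positive; (2.1)

> $X$ has finite variance, and every distribution $G\ne F_X$ for which $\phi_G\,\bar\phi_X\ge0$ on the real line has strictly greater variance. (2.2)

When $\phi_X$ has no zeros, the inequality in (2.2) says that $\phi_G=|\phi_G|\,\rho_X$, where $\rho_X=\phi_X/|\phi_X|$ is the phase function.

### 2.2 Assumptions on the distribution of the data

Given $\alpha>2$ and $B>0$, let $\mathcal C(\alpha,B)$ be the class of pairs $(F_X,F_U)$ that satisfy (2.1), (2.2) and the following conditions:

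> (a) $|\phi_W(t)|\ge B^{-1}(1+|t|)^{-\alpha}$ for all $t$; (b) $|\phi_W^{(j)}(t)|\le B(1+|t|)^{-\alpha}$ for all $t$ and $0\le j\le4$; (c) $W$ has a density satisfying $f_W(x)\le Be^{-|x|/B}$. (2.3)

Part (a) is condition (6.1)(a) of Delaigle and Hall (2016), and parts (b) and (c) are additional. Hence every pair in $\mathcal C(\alpha,B)$ satisfies the distributional assumptions of their Theorem 7.

### 2.3 Notation

We write $\delta_x$ for the unit mass at $x$, $D$ for differentiation, and $*$ for convolution. If $A$ is a function, signed measure or tempered distribution, then $\phi_A(t)=\int e^{itx}\,dA(x)$ is its Fourier transform, $A^-$ is its reflection in the origin, and $A^{-1}$ is the distribution with transform $1/\phi_A$. The $L^1$ and total variation norms are both written $\|\cdot\|_1$, and $L$ is the Lévy metric. Variance is defined by the usual formula for signed measures of total mass one, and is additive under convolution. Finally, $C$ denotes a positive constant whose value may change from line to line.

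## 3 Methodology

### 3.1 Constructing signals that have least variance

Condition (2.2) says that $F_X$ solves an infinite-dimensional linear programme. Rather than search for a Lagrange multiplier for a given signal, we choose the multiplier first and build the signal around it.

Fix a positive odd integer $k$. Let $\mu$ be a $C^\infty$ probability density supported in $[1/(2k),1/k]$, with mean $a$. Let $\gamma$ be the $k$-fold convolution of the density $a^{-1}1\{x\ge0\}\int_x^\infty\mu$. Then $\gamma$ is a probability density on $[0,1]$, and
$$
a^kD^k\gamma=(\delta_0-\mu)^{*k}=\delta_0+\nu,\tag{3.1}
$$
where $\nu$ is a $C^\infty$ function supported in $[0,1]$. For $0<c\le3/4$ and $3\le\theta\le4$, put
$$
S_\theta=\Big(1-\frac c{\theta^2}\Big)\delta_0+\frac c{2\theta^2}(\delta_\theta+\delta_{-\theta}),\qquad K_\theta=[-\theta,1-\theta]\cup[0,1]\cup[\theta,\theta+1].
$$
Each $S_\theta$ has variance $c$ and a positive characteristic function, and $\gamma*S_\theta$ is supported in $K_\theta$.

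Next we define the multiplier $\psi$. Let $\mathcal V$ be the set of nonnegative $C^\infty$ functions $v$ that vanish outside $(-11,5)$ and satisfy $\|v\|\equiv\max_{0\le i\le2k}\sup|v^{(i)}|\le1$. We say that $v$ is *matched* to $\theta$ if $\{v>0\}=(-11,5)\setminus K_\theta$.

Fix a $C^\infty$ function $\chi$, with values in $[0,1]$, that equals 1 on $(-\infty,-30]$, is at most $1/2$ on $[-20,\infty)$, and vanishes exactly on $[-10,\infty)$. Put $q(x)=(x-\bar x)^2-\mathrm{var}(\gamma)-c$, where $\bar x$ is the mean of $\gamma$, and note that $q(x)>0$ for $x\le-1$. For $v\in\mathcal V$ define
$$
\psi=2\chi q+v,\qquad g(y)=y^2-c-\tfrac12\int\{\psi(x+y)+\psi(x-y)\}\,\gamma(x)\,dx.\tag{3.2}
$$
The function $g$ is even and smooth. It vanishes for $|y|\ge31$, because $\int q(x-y)\gamma(x)\,dx=y^2-c$.

To ensure uniqueness we also need the $C^\infty$ function $\zeta(x)=\sum_{i\ge1}2^{-i^2}b(2^ix-1)$, where $b$ is a fixed nonzero, nonnegative $C^\infty$ function supported in $[0,1]$. Given a large constant $M$, put
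$$
h=g(\cdot-M)+\zeta(\cdot-2M),\qquad e_v=\gamma+h/M,\qquad m_v=\int e_v,\qquad f_{\theta,v}=e_v*S_\theta/m_v.\tag{3.3}
$$
The function $e_v$ takes both signs, but convolution with $S_\theta$ makes it nonnegative.

**Theorem 1.** *For each positive odd $k$ there is a constant $M_0$ with the following property. If $M\ge M_0$, $0<c\le3/4$, $3\le\theta\le4$, and $v\in\mathcal V$ is matched to $\theta$, then $f_{\theta,v}$ is a probability density, its characteristic function has no real zeros, and it satisfies (2.2).*

See Appendix A.1 for a proof. The idea is that any competitor $G$ is proportional to $e_v*S$ for some even $S$. Nonnegativity of $G$ at the point $M$ says, up to a remainder, that $\int g\,dS\ge0$. By (3.2), this forces the variance of $G$ to exceed that of $f_{\theta,v}$ by a multiple of $\int\psi\,dG$. The zero set of $v$ therefore determines the minimiser, however small $v$ may be.

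**Remark 1.** *Steps 1 to 3 of the proof require only that $v$ vanish on $K_\theta$. Taking $v=0$, we obtain a continuum of densities $f_{\theta,0}$ that share one phase function and all attain the least variance.*

### 3.2 Choosing errors that conceal the parameter

For $r>1$, let $u_r$ be the symmetric gamma density with characteristic function $(1+t^2)^{-r/2}$, so that $u_2$ is the Laplace density. Its expression as a Bessel function shows that $u_r(x)$ lies between two positive multiples of $(1+|x|)^{r/2-1}e^{-|x|}$. Hence $|\Lambda*u_r|\le C\|\Lambda\|_1u_r$ for every signed measure $\Lambda$ on $[-4,4]$.

It follows that, if $Q=\delta_0-\Lambda$ is a symmetric probability measure on $[-4,4]$ and $\|\Lambda\|_1$ is small, then
$$
u_r*Q^{-1}=\sum_{l\ge0}\Lambda^{*l}*u_r\quad\text{satisfies}\quad|u_r*Q^{-1}-u_r|\le C\|\Lambda\|_1\,u_r.\tag{3.4}
$$
In particular $u_r*Q^{-1}$ is a probability density, and it satisfies (2.1).

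For $\alpha>k+1$ and small $c$, we pair the signal density $f_{\theta,v}$ with the error density $u_{\alpha-k}*S_\theta^{-1}$. The data then have density
$$
f_W=e_v*u_{\alpha-k}/m_v.\tag{3.5}
$$
This depends on $\theta$ only through $v$, and we are free to make that dependence very weak.

### 3.3 Estimating the variance

Let $\hat\phi_W$ be the empirical characteristic function, and put $T=n^{1/(2\alpha+5)}$. We estimate $\sigma_X^2=\mathrm{var}(X)$ by
$$
\hat\sigma_X^2=\inf\big\{\mathrm{var}(G):\ \phi_G(t)\,\overline{\hat\phi_W(t)}\ge0\ \text{ for all }|t|\le T\big\},\tag{3.6}
$$
where $G$ ranges over probability distributions. This is the least variance criterion of Delaigle and Hall (2016), with the phase matched exactly up to frequency $T$. The empirical distribution satisfies the constraint, so the infimum is finite. By tightness it is a lower semicontinuous, and hence measurable, function of the data.

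## 4 Large-sample properties

### 4.1 The distribution and its density

Our main result shows that neither the distribution nor the density can be estimated at any rate. Given $k$, $\alpha$, $B$ and $\eta>0$, let $\mathcal C_0$ consist of those pairs in $\mathcal C(\alpha,B)$ for which

> $X$ has a density $f_X$, supported in $[-B,B]$, whose weak derivatives of orders $0,\ldots,k-1$ are bounded by $B$; and $U$ has a density satisfying $|f_U/u_{\alpha-k}-1|\le\eta$. (4.1)

**Theorem 2.** *Let $k$ be a positive odd integer, and let $\alpha>k+1$ and $\eta>0$. There exist $B$ and $\epsilon_0>0$, depending only on $k$, $\alpha$ and $\eta$, such that the following statements hold.*

*(a) For every positive sequence $\epsilon_n\to0$ there is a family of pairs in $\mathcal C_0$, indexed by $\theta$ in an interval $\Theta$, such that every sequence of estimators $\widehat F_n$ satisfies*
$$
\int_\Theta P_\theta\{L(\widehat F_n,F_X)\le\epsilon_n\}\,d\theta\to0.
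$$
*Consequently $\limsup_nP_\theta\{L(\widehat F_n,F_X)>\epsilon_n\}=1$ for almost every $\theta\in\Theta$.*

*(b) For every $n$ and every estimator, $\sup_{\mathcal C_0}P\{L(\widehat F_n,F_X)>\epsilon_0\}\ge1/2$.*

*Both statements also hold for density estimators, with $L(\widehat F_n,F_X)$ replaced by $\|\hat f_n-f_X\|_p$ for any $1\le p\le\infty$.*

The proof is in Appendix A.2. In part (a) the true distributions do not change with $n$, and the estimator may use full knowledge of the family. Taking $\alpha=k+2$ gives nearly Laplace errors. Taking $k\ge3$ gives signal densities that meet the conditions of Theorem 8 of Delaigle and Hall (2016).

These families are easy to deconvolve if $F_U$ is revealed. They satisfy $|\phi_X(t)|\le C(1+|t|)^{-k}$ and $\phi_U(t)\ge(1+t^2)^{-(\alpha-k)/2}$. The usual deconvolution estimator, with the sinc kernel and bandwidth $n^{-1/(2\alpha)}$, therefore has mean integrated squared error $O(n^{-(2k-1)/(2\alpha)})$.

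### 4.2 The variance

The next theorem gives the minimax exponent for the variance. See Appendices A.3 and A.4 for a proof.

**Theorem 3.** *Let $\alpha>2$, and put $r_n=n^{-2/(2\alpha+5)}$.*

*(a) For every $B$ and $\epsilon>0$, the estimator at (3.6) satisfies*
$$
\sup_{\mathcal C(\alpha,B)}P\big(|\hat\sigma_X^2-\sigma_X^2|>n^\epsilon r_n\big)\to0.
$$

*(b) There exists $B_0=B_0(\alpha)$ such that, for $B\ge B_0$, $\epsilon>0$ and every sequence of estimators $\tilde\sigma_n^2$,*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal C(\alpha,B)}P\big(|\tilde\sigma_n^2-\sigma_X^2|>n^{-\epsilon}r_n\big)\ge1/2.
$$

Since $\mathrm{var}(U)=\mathrm{var}(W)-\sigma_X^2$, and $\mathrm{var}(W)$ can be estimated at rate $n^{-1/2}$, the same exponent holds for the error variance.

### 4.3 Expected values

The mean and third central moment of $X$ equal those of $W$. Together with the variance, they determine the expected value of any cubic polynomial. Our last result shows that no other continuous function of polynomial growth has an expected value that can be estimated at a guaranteed rate.

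**Theorem 4.** *Let $\alpha>2$, let $w$ be a continuous function of at most polynomial growth, and put $\tau=E\,w(X)$.*

*(a) If $w$ is a polynomial of degree at most one, then $\tau$ can be estimated at rate $n^{-1/2}$, uniformly over $\mathcal C(\alpha,B)$.*

*(b) If $w$ is a polynomial of degree two or three, then both parts of Theorem 3 hold for $\tau$, for a suitable estimator and with $B_0$ depending also on $w$.*

*(c) For every other $w$, parts (a) and (b) of Theorem 2 hold with the loss $|\hat\tau_n-\tau|$. This is true for each $k$ and $\eta$ allowed there, in particular for $k=1$, with $B$ and $\epsilon_0$ depending also on $w$.*

Part (c) is proved in Appendix A.2, and parts (a) and (b) in Appendix A.5. For example, $E(X^3)$ can be estimated at a polynomial rate, whereas $E(X^4)$, $E|X|$ and $E\cos X$ cannot be estimated at any rate.

## 5 Scope of the results

Theorem 2 shows that any rate of convergence for the phase function method must rest on more than (2.2), smoothness and tail conditions. Our examples are built for this purpose, and we do not claim that they are typical. Rates may well hold in smaller classes, as they do for a fixed signal with finitely many atoms.

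Condition (2.3)(a) excludes normal errors, which we have not treated. The lower bound in Theorem 3 uses signals with an atom, and its exponent need not be optimal if $f_X$ is required to be smooth. That theorem determines the rate only up to a factor $n^{o(1)}$, and the estimator at (3.6) requires knowledge of $\alpha$.

## A Appendix

### A.1 Proof of Theorem 1

We omit the subscript $v$ and write $f=f_{\theta,v}$. Constants do not depend on $M$, $c$, $\theta$ or $v$. We take $M\ge72$, and increase it as needed. By (3.2), $\|h^{(i)}\|_1\le C$ for $0\le i\le2k$, so we may assume that $1/2\le m\le2$.

*Step 1. Nonnegativity.* By (3.3) it suffices to show that $g*S_\theta\ge0$. This function is even, so take $y\ge0$. Let $Y$ have density $\gamma*S_\theta$. Then $-4\le Y\le5$, $v(Y)=0$ and $E\,q(Y-y)=y^2$. Also
$$
(g*S_\theta)(y)=y^2-E(\chi q)(Y-y)-\tfrac12E\{v(Y+y)+v(Y-y)\}.
$$

The first expectation vanishes for $y\le6$. For $y>6$ we have $q(Y-y)>0$, so that expectation is at most $y^2$, and at most $y^2/2$ if $y\le16$. The last term is at most $y^2/2$ in absolute value, because $v(Y)=0$ and $|v''|\le1$, and it vanishes for $y\ge16$. Hence $g*S_\theta\ge0$.

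*Step 2. A one-sided inverse.* This step holds for every $v\in\mathcal V$. By (3.1), $1/\phi_\gamma(t)=(-iat)^k\{1-\phi_\mu(t)\}^{-k}$, the singularity at 0 being removable. In the closed upper half-plane, $|\phi_\mu(t)|<1$ for $t\ne0$, and $\phi_\mu$ decreases faster than any power of $|t|$.

It follows that $1/\phi_\gamma-(-iat)^k$ is a Schwartz function on the real line, and is analytic and $O(|t|^{-2})$ in that half-plane. Shifting the contour in the inversion formula, we obtain $\gamma^{-1}=a^kD^k\delta_0+z_0$, where $z_0$ is a Schwartz function supported in $[0,\infty)$. Also $|\phi_\gamma(t)|\ge C^{-1}(1+|t|)^{-k}$.

The function $h_1=\gamma^{-1}*h$ is a Schwartz function supported in $[0,\infty)$, and $\|h_1\|_1+\|h_1^{(k)}\|_1\le C$. Since $e=\gamma*(\delta_0+h_1/M)$, for large $M$ we have $|\phi_e|\ge|\phi_\gamma|/2$ and $e^{-1}=\gamma^{-1}*(\delta_0+h_2)$, where $h_2=\sum_{l\ge1}(-h_1/M)^{*l}$. Here $\|h_2\|_1+\|h_2^{(k)}\|_1\le C$, and $\phi_{h_2}=-\phi_{h_1}/(M+\phi_{h_1})$ is a Schwartz function. Therefore
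$$
e^{-1}=a^kD^k\delta_0+z,\qquad\|z\|_1\le C,\tag{A.1}
$$
where $z$ is a Schwartz function supported in $[0,\infty)$. In particular, $\phi_f=\phi_e\phi_{S_\theta}/m$ has no real zeros.

*Step 3. Minimality.* Let $G$ have finite variance and satisfy $\phi_G\bar\phi_f\ge0$. We shall prove that
$$
\mathrm{var}(G)-\mathrm{var}(f)\ge\tfrac14\int\psi\,dG.\tag{A.2}
$$
For $\epsilon>0$, let $p$ be $m$ times the density of $G*\mathrm N(0,\epsilon)$, and put $s=e^{-1}*p=a^kp^{(k)}+z*p$. Then $s$ is smooth and bounded, $\int s=1$ and $\int y^2|s(y)|\,dy<\infty$. Its Fourier transform is real, so $s$ is even. Since $p=e*s$ and $mf=e*S_\theta$, additivity of variance and (3.2) give
$$
\mathrm{var}(G)+\epsilon-\mathrm{var}(f)=\int(y^2-c)\,s(y)\,dy=\int gs+\int\psi\,(\gamma*s).
$$

Now $\gamma*s=p-h*s/M$. Evaluating this identity at $M$, and using the evenness of $s$, we find that
$$
\int gs=Mp(M)-\int\{M\gamma(M+y)+\zeta(-M-y)\}\,s(y)\,dy.
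$$
Substituting the same identity into $\int\psi\,(\gamma*s)$, we obtain
$$
\mathrm{var}(G)+\epsilon-\mathrm{var}(f)=Mp(M)+\int\psi p-\int Rs,\tag{A.3}
$$
where $R(y)=M\gamma(M+y)+R_1(y)$ and
$$
R_1(y)=\zeta(-M-y)+M^{-1}\int\psi(x+y)\,h(x)\,dx.
$$

Recall that $\psi$ vanishes on $[5,\infty)$, that $h$ vanishes on $(-\infty,M-31]$, and that $|\psi^{(i)}(x)|\le C(1+x^2)$ for $i\le k$. Hence each of $R(y)$, $R_1^{(k)}(y)$ and $M\nu(M+y)$ vanishes for $y>-M/2$, and is bounded in absolute value by $Cy^2/M$.

Integrate by parts $k$ times. Using (3.1), and the fact that $k$ is odd, we get
$$
\int Rs=-Mp(-M)+\int\Big\{-M\nu(M+x)-a^kR_1^{(k)}(x)+\int_0^\infty R(x+y)z(y)\,dy\Big\}\,p(x)\,dx.
$$
The first term is nonpositive. The expression in braces vanishes for $x>-M/2$, and by (A.1) it is at most $Cx^2/M$ elsewhere. Since $\psi(x)\ge x^2$ for $x\le-M/2$, we have $\int Rs\le\frac12\int\psi p$ for large $M$. Inserting this into (A.3) and letting $\epsilon\to0$, we deduce (A.2) from Fatou's lemma.

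*Step 4. Uniqueness.* Suppose also that $\mathrm{var}(G)\le\mathrm{var}(f)$. By (A.2) the variances are equal, and $G$ is concentrated on $\{\psi=0\}=K_\theta\cup[5,\infty)$.

The distribution $S=m\,e^{-1}*G$ is even. By (A.1) it is supported in $[-\theta,\infty)$, and hence in $[-\theta,\theta]$. Therefore the three terms in
$$
mG=\gamma*S+M^{-1}g(\cdot-M)*S+M^{-1}\zeta(\cdot-2M)*S
$$
have disjoint supports. It follows that $\zeta*S\ge0$, and that $\gamma*S=\sum_{l=-1}^1G_l*\delta_{l\theta}$ for some finite measures $G_l$ on $[0,1]$.

The distribution $\gamma^-*\gamma*S$ is even, and its three components $\gamma^-*G_l*\delta_{l\theta}$ are supported in the disjoint intervals $[l\theta-1,l\theta+1]$. Hence $\gamma^-*G_l=\gamma*G_{-l}^-$. Dividing Fourier transforms by $|\phi_\gamma|^2$ gives
$$
\gamma^{-1}*G_l=(\gamma^{-1}*G_{-l})^-.
$$
The left side is supported in $[0,\infty)$ and the right side in $(-\infty,0]$, so both are supported at the origin. Thus $S=\sum_lQ_l(D)\delta_{l\theta}$ for some real polynomials $Q_l$.

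Since $\zeta*S\ge0$, we have $Q_l(D)\zeta\ge0$ for each $l$. Restricting to $[2^{-i},2^{1-i}]$ shows that $Q_l(2^iD)b\ge0$ for all $i$. If $Q_l$ had degree $d\ge1$, then on dividing by $2^{id}$ and letting $i\to\infty$ we would find that $b^{(d)}$ has constant sign. That is impossible, because $b^{(d)}$ is nonzero and integrates to zero.

Hence $S$ is a symmetric signed measure on $\{0,\pm\theta\}$. It has total mass 1 and variance $c$, so $S=S_\theta$ and $G$ has density $f$. ∎

### A.2 Proofs of Theorem 2 and Theorem 4(c)

*Step 1. The models.* Fix $M=M_0$. Choose $c$ so small that, by (3.4), each $u_{\alpha-k}*S_\theta^{-1}$ is a density satisfying the bound in (4.1). For $v$ matched to $\theta$, we take this to be the error density, and we take the signal density to be $f_{\theta,v}(\cdot-x_0)$. The constant $x_0$ is chosen in Step 2.

Conditions (2.1) and (2.2) hold by section 3.2 and Theorem 1. By (3.1), for $j\le4$ the $k$th derivative of $x^je_v(x)$ is a measure whose support and total variation are bounded uniformly in $v$. Therefore $|\phi_{e_v}^{(j)}(t)|\le C(1+|t|)^{-k}$, while $|\phi_{e_v}(t)|\ge C^{-1}(1+|t|)^{-k}$ by Step 2 of Appendix A.1. In view of (3.5), conditions (2.3) and (4.1) hold with a constant $B$ that does not depend on $\theta$ or $v$. Also, by (3.2) and (3.3),
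$$
\|e_v/m_v-e_{v'}/m_{v'}\|_1+\|D(e_v/m_v-e_{v'}/m_{v'})\|_1\le C\|v-v'\|.\tag{A.4}
$$

*Step 2. A functional that varies with $\theta$.* For any $v\in\mathcal V$, put $\Psi_v(y)=m_v^{-1}\int w(x+y)e_v(x)\,dx$ and
$$
\tau(\theta,v)=\int w(x+x_0)f_{\theta,v}(x)\,dx=\Psi_v(x_0)+\frac c{2\theta^2}\{\Psi_v(x_0+\theta)+\Psi_v(x_0-\theta)-2\Psi_v(x_0)\}.
$$
Since $w$ is continuous and $e_v$ has compact support and bounded variation, $\Psi_v$ is continuously differentiable. By (A.4), both $\tau$ and $\partial\tau/\partial\theta$ are Lipschitz in $v$, uniformly in $\theta$.

Suppose that $\tau(\theta,0)$ is constant in $\theta$ for every $x_0$. Then $w*e_0^-*(S_\theta-S_3)=0$ for all $\theta\in[3,4]$. As $\phi_{e_0}$ has no zeros, the Fourier transform of $w$ is annihilated by each of the functions
$$
\theta^{-2}(1-\cos\theta t)-3^{-2}(1-\cos3t),\qquad3<\theta\le4.
$$
Their only common zero is $t=0$, and it has order exactly four. Hence $w$ is a polynomial of degree at most three.

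For any other $w$, we can therefore choose $x_0$, a dyadic subinterval $\Theta$ of $[3,4)$ of length $2^{-J_0}$, and $\lambda_0\in(0,1]$, such that
$$
|\partial\tau(\theta,v)/\partial\theta|\ge C^{-1}\quad\text{for }\theta\in\Theta\text{ and }\|v\|\le\lambda_0.\tag{A.5}
$$

*Step 3. Concealing $\theta$.* For each half-open dyadic subinterval $I$ of $[3,4)$, of length $2^{-j}$, choose $v_I\in\mathcal V$ that is positive exactly on $(-11,5)\setminus\bigcup_{\theta\in\bar I}K_\theta$ and whose derivatives of order at most $2k+j$ are bounded by 1. Let $I_j(\theta)$ be the interval of length $2^{-j}$ that contains $\theta$. Given positive numbers $\lambda_1,\lambda_2,\ldots$ with sum at most $\lambda_0$, define
$$
v_\theta=\sum_{j\ge1}\lambda_j\,v_{I_j(\theta)},\qquad t_J=\sum_{j>J}\lambda_j.
$$
Then $v_\theta\in\mathcal V$, and $v_\theta$ is matched to $\theta$ because the closures of the $I_j(\theta)$ decrease to $\{\theta\}$. Let $P_\theta$ refer to the model in Step 1 with $v=v_\theta$, and put $\tau_\theta=\tau(\theta,v_\theta)$.

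Let $I\subset\Theta$ be a dyadic interval of length $2^{-J}$, and fix $\theta'\in I$. For $\theta\in I$ we have $\|v_\theta-v_{\theta'}\|\le2t_J$. Hence, by (3.5) and (A.4), the laws of the sample under $P_\theta$ and $P_{\theta'}$ differ by at most $Cnt_J$ in total variation. Moreover $|\tau_\theta-\tau(\theta,v_{\theta'})|\le Ct_J$.

By (A.5), whatever value an estimator $\hat\tau_n$ takes, the set of $\theta\in I$ for which $|\hat\tau_n-\tau_\theta|\le\epsilon$ has measure at most $C(\epsilon+t_J)$. Take expectations under $P_{\theta'}$ and sum over $I$. This shows that, for $J\ge J_0$ and $\epsilon>0$,
$$
\int_\Theta P_\theta(|\hat\tau_n-\tau_\theta|\le\epsilon)\,d\theta\le C\{2^J(\epsilon+t_J)+nt_J\},\tag{A.6}
$$
where $C$ does not depend on $\lambda_1,\lambda_2,\ldots$.

*Step 4. Conclusion.* Choose $J_n\to\infty$ so slowly that $2^{J_n}\epsilon_n\to0$ and $2^{J_n}\le n$. Let $n_j$ be the largest $n$ with $J_n<j$, or 1 if there is none, and put $\lambda_j=\lambda_02^{-j}n_j^{-2}$. Then $t_{J_n}\le n^{-2}$, so the right side of (A.6), with $J=J_n$ and $\epsilon=\epsilon_n$, tends to zero. By Fatou's lemma the integrand has lower limit zero for almost every $\theta$. This gives statement (a).

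For statement (b), take $J=J_0$ and choose $\epsilon_0$ so that $C2^{J_0}\epsilon_0\le|\Theta|/4$. For each $n$, take the $\lambda_j$ so small that the other terms in (A.6) sum to at most $|\Theta|/4$. This completes the proof of Theorem 4(c).

To obtain Theorem 2, take $w(x)=\min\{1,\max(0,-x/2)\}$ and $x_0=0$. Then $\tau(\theta,v)=c/(2\theta^2m_v)$, so (A.5) holds with $\Theta=[3,4)$. Since $\int w\,dF=\frac12\int_{-2}^0F$, we have $|\int w\,d\widehat F_n-\tau_\theta|\le2L(\widehat F_n,F_X)$. Also $\tau_\theta=\int_{-4}^{-2}f_X$, so $|\int_{-4}^{-2}\hat f_n-\tau_\theta|\le2\|\hat f_n-f_X\|_p$. The bounds for $\tau_\theta$ therefore imply those in Theorem 2. ∎

### A.3 Proof of Theorem 3(a)

Let $\kappa$ be a nonnegative $C^\infty$ characteristic function that vanishes outside $[-1,1]$, and let $K_T$ be the density with characteristic function $\kappa(t/T)$. Put $\omega(x)=(1+x^2)^{-2}$, and note that $\phi_\omega>0$.

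*Step 1. Transferring a distribution from one phase function to another.*

**Lemma 1.** *Let $P$, $Q$ and $G$ be probability distributions with second moments at most $A$, and let $T\ge1$. Assume that $\phi_Q\ne0$ and $\phi_G\bar\phi_Q\ge0$ on $[-T,T]$. Assume too that $\kappa(t/T)(\phi_P/\phi_Q-1)$ is the Fourier transform of a function $r$ with $|r|\le\lambda\omega$. Then there is a distribution $G'$ such that $\phi_{G'}\bar\phi_P\ge0$ on the real line and*
$$
\mathrm{var}(G')\le\mathrm{var}(G)+C(T^{-2}+\lambda),
$$
*where $C$ depends only on $A$ and $\kappa$.*

*Proof.* By Chebyshev's inequality, $P*G^-*\omega\ge\omega/C_1$ for some $C_1=C_1(A)$. Hence
$$
\Gamma=K_T+r+C_1\lambda\,P*G^-*\omega
$$
is nonnegative. Since $\int r=0$, we have $\int\Gamma\ge1$. Also $\int x^2\Gamma\le C(T^{-2}+\lambda)$. Finally,
$$
\phi_G\phi_\Gamma=\phi_P\big\{\kappa(t/T)\,\phi_G/\phi_Q+C_1\lambda|\phi_G|^2\phi_\omega\big\},
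$$
and the expression in braces is nonnegative. Take $G'=G*\Gamma/\int\Gamma$. ∎

*Step 2. Linearisation.* From here on, all bounds are uniform over $\mathcal C(\alpha,B)$. Put $\Delta=\hat\phi_W/\phi_W-1$, and let $\|\Delta\|_H^2=\sum_{j=0}^4\int_{-T}^T|\Delta^{(j)}|^2$. By (2.3), the derivatives of $1/\phi_W$ of order at most four are bounded by $C(1+|t|)^\alpha$, and $E(W^8)\le C$. Hence
$$
E\|\Delta\|_H^2\le CT^{2\alpha+1}/n=CT^{-4}.
$$

With probability tending to one, $\|\Delta\|_H\le T^{-1}$ and the empirical second moment is at most $C$. We work on that event. By Sobolev's inequality, $|\Delta^{(j)}|\le C/T$ on $[-T,T]$ for $j\le3$. In particular, $\hat\phi_W$ has no zeros there for large $n$.

Let $r_1$ and $r_2$ have Fourier transforms $\kappa(t/T)\Delta$ and $\kappa(t/T)\Delta^2/(1+\Delta)$, respectively. Every derivative of the latter, of order at most four, has $L^1$ norm at most $C\|\Delta\|_H^2$. Therefore $|r_2|\le CT^{-2}\omega$. Put $\lambda=\sup|r_1/\omega|+CT^{-2}$, and let $P_n$ be the empirical distribution.

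Lemma 1, with $(P,Q,G)=(P_n,F_W,F_X)$ and $r=r_1$, gives $\hat\sigma_X^2\le\sigma_X^2+C\lambda$.

For the reverse inequality, let $G$ nearly attain the infimum in (3.6). Differentiating the constraint at 0 shows that $G$ has the same mean as $P_n$, so its second moment is bounded. Apply Lemma 1 with $(P,Q)=(F_W,P_n)$ and $r=r_2-r_1$. By (2.1) and (2.2), the resulting $G'$ has variance at least $\sigma_X^2$. Thus
$$
|\hat\sigma_X^2-\sigma_X^2|\le C\big(T^{-2}+\sup|r_1/\omega|\big).\tag{A.7}
$$

*Step 3. The linear term.* We have $r_1(x)=n^{-1}\sum_i\{\ell(x-W_i)-E\,\ell(x-W)\}$, where $\phi_\ell=\kappa(t/T)/\phi_W$. The bounds on the derivatives of $1/\phi_W$ give
$$
\|\ell/\omega\|_2^2\le CT^{2\alpha+1},\qquad\|\ell/\omega\|_\infty\le CT^{\alpha+1}.
$$
For $p\ge2$, put $m_p(x)=E|\ell(x-W)/\omega(x)|^p$. We have $\omega(x-y)\omega(y)\le4\omega(x)$, and by (2.3)(c) the function $f_W/\omega^p$ is bounded and integrable. Hence
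$$
\sup m_p+\int m_p\le C\|\ell/\omega\|_p^p\le CT^{2\alpha+1+(p-2)(\alpha+1)}.
$$

Rosenthal's (1970) inequality states that $E|\sum Y_i|^p\le C_p\{(\sum EY_i^2)^{p/2}+\sum E|Y_i|^p\}$ for independent centred variables. It yields
$$
E\|r_1/\omega\|_p^p\le C\int\big(n^{-p/2}m_2^{p/2}+n^{1-p}m_p\big)\le CT^{-2p}.
$$
The same bound holds with $r_1'/T$ in place of $r_1$, since this replaces $\kappa(t/T)$ by $-i(t/T)\kappa(t/T)$.

Applying the inequality $\sup|y|^p\le p\|y\|_p^{p-1}\|y'\|_p$ to $y=r_1/\omega$, and then Hölder's inequality, we get $E\sup|r_1/\omega|^p\le CT^{1-2p}$. As $p$ is arbitrary and $T^{-2}=r_n$, the result follows from (A.7). ∎

### A.4 Proof of Theorem 3(b)

*Step 1. A second class of signals with least variance.*

**Lemma 2.** *Let $0<d\le1$, and let $A\subset[-2,2]$ be a closed set at distance at least $2d$ from $-A$. If $H$ is a nonnegative measure on $A$ with mass $\pi\le d^2/100$, then $F=(1-\pi)\delta_0+H$ satisfies (2.2).*

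*Proof.* The geometric series for $F^{-1}$ converges to a signed measure with finite absolute second moment. Let $G$ have finite variance and satisfy $\phi_G\bar\phi_F\ge0$. Then $S=G*F^{-1}$ is a symmetric signed measure of total mass one, and $\mathrm{var}(G)-\mathrm{var}(F)=\int y^2\,dS$. Since $G=(1-\pi)S+H*S\ge0$, the negative part of $S$ satisfies $(1-\pi)S_-\le H*|S|$.

Let $\Omega$ be the set of points at distance at least $d$ from $A$. Then $\Omega\cup(-\Omega)$ is the real line. If $x\in A$ and $x+y\in\Omega$, then $|y|\ge d$, and so $|x+y|\le3|y|/d$. Therefore
$$
\int y^2\,dS_-\le2\int_\Omega y^2\,dS_-\le\frac{18\pi}{(1-\pi)d^2}\int y^2\,d|S|\le\frac14\int y^2\,d|S|.
$$
Hence $\int y^2\,dS\ge\frac12\int y^2\,d|S|$, which is positive unless $S=\delta_0$. ∎

*Step 2. The models.* Fix an integer $J\ge\alpha+2$. Let $b_0$ be a nonzero $C^\infty$ function, compactly supported in $(0,1)$, that is orthogonal to polynomials of degree less than $J$ and whose positive and negative parts have disjoint supports. A $J$th order difference of a narrow bump has these properties.

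Put $N=\lceil n^{(1+\epsilon)/(2\alpha+5)}\rceil$ and $\lambda=c_0N^{-2}$. For $\xi=(\xi_0,\ldots,\xi_{N-1})\in[-1,1]^N$, define the odd functions
$$
o_j(x)=b_0\{N(x-1)-j\}-b_0\{N(-x-1)-j\},\qquad o_\xi=\lambda\sum_{j=0}^{N-1}\xi_jo_j.
$$
Let $\pi=\|o_\xi\|_1\le C\lambda$. Put $Q_\xi=(1-\pi)\delta_0+|o_\xi|$ and $F_\xi=Q_\xi+o_\xi$, identifying functions with measures.

The support of $|o_\xi|+o_\xi$ is at distance at least $1/(CN)$ from its reflection. Thus, if $c_0$ is small enough, $F_\xi$ satisfies (2.2) by Lemma 2. Its first and third moments vanish, and
$$
\mathrm{var}(F_\xi)=\lambda\sum_j|\xi_j|\int x^2|o_j|,\qquad\frac1{CN}\le\int x^2|o_j|\le\frac CN.\tag{A.8}
$$

Write $u=u_\alpha$, and take the error density to be $u*Q_\xi^{-1}$, as at (3.4). Then
$$
f_W=u+Q_\xi^{-1}*u*o_\xi,\qquad\phi_W=\phi_u\,(1+\phi_{o_\xi}/\phi_{Q_\xi}).
$$
The ratio $\phi_{o_\xi}/\phi_{Q_\xi}$ and its first four derivatives are $O(\lambda)$, and $|f_W-u|\le C\lambda u$. For large $n$, all these models therefore lie in $\mathcal C(\alpha,B_0)$, where $B_0$ depends only on $\alpha$.

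*Step 3. Linearisation.* Write $\|y\|_u^2=\int y^2/u$. We have $1/u(x)\le Ce^{|x|}$, and
$$
|\phi_u(t\pm i/2)|\le C(1+|t|)^{-\alpha},\qquad|\phi_{o_j}(t\pm i/2)|\le CN^{-1}\min\big[1,\{(1+|t|)/N\}^J\big].
$$
Plancherel's theorem on the lines $\operatorname{Im}t=\pm1/2$ gives
$$
\|u*o_j\|_u^2\le CN^{-2\alpha-1}.\tag{A.9}
$$

For large $n$, $p_\xi=u+u*o_\xi$ is a density and $p_\xi\ge u/2$. Translations by at most 2 are uniformly bounded for $\|\cdot\|_u$, so convolution with $Q_\xi^{-1}-\delta_0$ has operator norm $O(\lambda)$. By (A.9) and the triangle inequality,
$$
\|f_W-p_\xi\|_u^2\le C\lambda^4N^2N^{-2\alpha-1}\le CN^{-2\alpha-7}=o(n^{-1}).
$$
Thus, with an error that tends to zero in total variation uniformly in $\xi$, we may suppose that the sample is drawn from $p_\xi$.

*Step 4. Matching moments.* Fix an integer $K$ with $\epsilon(K+1)/2>(1+\epsilon)/(2\alpha+5)$. As $|x|$ is not a polynomial on $[-1,1]$, the Hahn–Banach theorem gives a signed measure on that interval that annihilates polynomials of degree at most $K$, but not $|x|$. Normalising its positive and negative parts gives probability measures $\nu_0$ and $\nu_1$ that have the same first $K$ moments and different mean absolute values.

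We compare the two priors under which the $\xi_j$ are independent with common law $\nu_0$ or $\nu_1$, by changing one coordinate at a time. Condition on every coordinate except the $j$th, and let $p$ be the value of $p_\xi$ when $\xi_j=0$. By (A.9),
$$
\beta\equiv\int(\lambda\,u*o_j)^2/p\le CN^{-2\alpha-5}\le Cn^{-1-\epsilon}.
$$
Let $p_0$ and $p_1$ be the densities of the whole sample when $\xi_j$ has law $\nu_0$ and $\nu_1$, respectively. Then
$$
\int\frac{(p_1-p_0)^2}{p^{\otimes n}}=\sum_{l=K+1}^n\binom nl\beta^l\Big\{\int x^l\,d(\nu_1-\nu_0)\Big\}^2\le Cn^{-\epsilon(K+1)}.
$$
Summing over $j$, we see that the laws of the sample under the two priors differ in total variation by at most $CNn^{-\epsilon(K+1)/2}\to0$.

By (A.8), the two prior means of $\mathrm{var}(F_\xi)$ differ by at least $\lambda/C$, while the prior standard deviations are $O(\lambda N^{-1/2})$. An estimator with error at most $\lambda/(3C)$ would therefore distinguish the priors, except on an event of probability $o(1)$. Hence, under one of them, any estimator has error greater than $\lambda/(3C)$ with probability at least $1/2-o(1)$. Since $\lambda/(3C)>n^{-\epsilon}r_n$ for large $n$, this proves the result. ∎

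### A.5 Proof of parts (a) and (b) of Theorem 4

Put $\mu_1=E(W)$ and $\mu_3=E(W-\mu_1)^3$. If $w$ is a polynomial of degree at most three, then by the symmetry of $U$,
$$
\tau=w(\mu_1)+\tfrac12w''(\mu_1)\,\sigma_X^2+\tfrac16w'''\,\mu_3.
$$
By (2.3)(c), sample moments estimate $\mu_1$ and $\mu_3$ at rate $n^{-1/2}$, uniformly over $\mathcal C(\alpha,B)$. This proves (a). Together with Theorem 3(a), it also gives the upper bound in (b).

For the lower bound, translate the signals in Appendix A.4 by a point $x_0$ at which $w''(x_0)\ne0$, increasing $B_0$ accordingly. Then $\tau=w(x_0)+\frac12w''(x_0)\,\mathrm{var}(F_\xi)$, and the argument given there applies. ∎

## References

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

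Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc.* Series B, **78**, 231–252.

Delaigle, A. and Van Keilegom, I. (2021). Deconvolution with unknown error distribution. In *Handbook of Measurement Error Models*, Chapter 12. Chapman and Hall/CRC, Boca Raton.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete*, **62**, 475–483.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Hayes, M.H., Lim, J.S. and Oppenheim, A.V. (1980). Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, **28**, 672–680.

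Law, H.C.L., Yau, C. and Sejdinovic, D. (2017). Testing and learning on distributions with symmetric noise invariance. *Advances in Neural Information Processing Systems*, **30**. arXiv:1703.07596.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statist. Sinica*, **16**, 195–211.

Nghiem, L., Byrd, M. and Potgieter, C.J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika*, **107**, 841–856.

Nghiem, L. and Potgieter, C.J. (2018). Density estimation in the presence of heteroscedastic measurement error of unknown type using phase function deconvolution. *Statist. Med.*, **37**, 3679–3692.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, **8**, 273–303.

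Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.
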